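# A Short Proof of the Eigenvalue Law for Inner Product Matrices of Incomplete Data: A Trace-Norm Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

When entries of an i.i.d. data matrix are missing completely at random, the usual estimate of its inner product matrix has a shifted and rescaled Marchenko–Pastur spectrum. This is the main theorem behind a recent eigenvalue correction method. We give a short, self-contained proof. It treats the actual estimator with its random denominators, assumes only a finite variance, and gives almost sure convergence at every aspect ratio. One trace-norm estimate replaces the truncations and moment combinatorics of the earlier rigorous proof. The Marchenko–Pastur law is derived along the way, and no random matrix limit theorem is quoted.

## CCS Concepts

• **Mathematics of computing** → *Probability and statistics*.

## Keywords

Missing Data, Gram Matrix, Marchenko–Pastur Law, Trace Norm

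## 1 Introduction

Two partially observed vectors can be compared only on the coordinates they share. Averaging over those coordinates gives a natural estimate $S^o$ of the inner product matrix $S^*$, but the spectrum of $S^o$ is more spread out than that of $S^*$. The main theorem of [1, Theorem 2] identifies this distortion as an affine map, and the correction method of that paper inverts the map. Two arguments for the theorem are available.

The **approximation argument** of [1] compares $S^o$ with the Gram matrix of the zero-filled data and quotes the Marchenko–Pastur (MP) law [7]. It leaves two gaps. **(1) Random Denominators:** The numbers of shared coordinates are replaced by their means, with no error estimate. **(2) Operator Norm:** The diagonal is approximated by a multiple of the identity in operator norm, which can fail under a finite variance.

The **truncation argument** of Jurczak and Rohde [5, Corollary 3.2] is earlier, and is the only complete proof we know. It is built for a more general model, with unequal missing rates and estimated means. It has two costs. **(1) Long Reduction:** The passage to the zero-filled matrix takes eight steps [5, Proposition 4.1]. These include truncating the entries, a combinatorial moment analysis of the denominators, and undoing the truncation. **(2) External Input:** The limit is then obtained from the MP law or from a further resolvent analysis. The recent work [6] uses deterministic denominators and sub-Gaussian entries, so it concerns a different matrix.

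This suggests two questions:

> **Q1.** *In which norm is the comparison with zero-filled data immediate?*
> **Q2.** *Can almost sure convergence be obtained without higher moments?*

For Q1, the trace norm suffices. It requires only a first-moment bound on the diagonal and a second-moment bound off the diagonal, and a finite variance supplies both. For Q2, we compare the matrices only in probability. Almost sure convergence comes at the end, because one sample affects only one row and column of $S^o$.

The contributions are as follows:

• **Short Complete Proof:** Appendices A.1 and A.2 contain the whole proof, including the MP law. The eight-step reduction becomes the single inequality (A.5).

• **Consequences:** The same comparison gives the optimality of the eigenvalue correction and, under a fourth moment, its exact error ratio.

The theorem and the choice of comparison matrix are due to [5, 1]. Our proof of the MP law adapts Yaskov's leave-one-out argument [10], at a real spectral parameter as in [11, Lemma 3.2]. The concentration step is that of Guntuboyina and Leeb [3]; see also [2, Lemma 4.18]. What is new is the direct estimate (A.5) and the way these tools are combined.

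**Notations.** A symmetric $n\times n$ matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, empirical spectral distribution (**ESD**) $\mu_A=\frac1n\sum_i\delta_{\lambda_i(A)}$, and distribution function $F_A$. Its trace norm is $\|A\|_*=\sum_i|\lambda_i(A)|\le\sqrt n\,\|A\|_F$. The matrix $A^{\rm off}$ is $A$ with its diagonal set to zero. Weak convergence is written $\Rightarrow$. All limits are taken as $n\to\infty$ with $d/n\to c\in(0,\infty)$.

## 2 Preliminaries

### 2.1 Pairwise Estimation of Inner Product

Let $X=[x_{ki}]\in\mathbb R^{d\times n}$ have i.i.d. entries from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. Put $S^*=X^\top X/d$.

The data are missing completely at random (**MCAR**) at rate $r\in[0,1)$. That is, $x_{ki}$ is observed when $b_{ki}=1$, where the $b_{ki}$ are i.i.d. Bernoulli variables with mean $p:=1-r$, independent of $X$. The estimator is

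$$
S^o_{ij}=\frac1{N_{ij}\vee1}\sum_{k=1}^d b_{ki}b_{kj}\,x_{ki}x_{kj},
\qquad N_{ij}=\sum_{k=1}^d b_{ki}b_{kj}. \tag{1}
$$

Nothing is assumed about the joint law of the matrices for different $n$.

### 2.2 Standard Tools

We use the $L^1$ law of large numbers, the uniqueness theorem for Stieltjes transforms, and three facts.

**(1) Monotonicity [4]:** If $A\preceq C$, then $\lambda_i(A)\le\lambda_i(C)$ for all $i$.

**(2) Interlacing [4]:** If an $(n-1)\times(n-1)$ principal submatrix of $A$ has $m$ eigenvalues in $(-\infty,x]$, then $A$ has $m$ or $m+1$.

**(3) Bounded Differences [8]:** Let $f$ be a function of $m$ independent arguments that changes by at most $L$ when one argument changes. Then $\mathbb P(|f-\mathbb Ef|\ge\varepsilon)\le2e^{-2\varepsilon^2/(mL^2)}$.

## 3 Inner Product Estimation for I.I.D. Data

We first treat complete data (Section 3.1), then state the main theorem (Section 3.2) and its consequences (Section 3.3).

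### 3.1 Inner Product of Complete I.I.D. Data

Put $a_\pm=(1\pm c^{-1/2})^2$. The MP law is

$$
\nu=(1-c)_+\,\delta_0+\frac{c}{2\pi x}\sqrt{(a_+-x)(x-a_-)}\;\mathbf 1_{[a_-,a_+]}(x)\,dx .
$$

We need it only in mean, as proven in Appendix A.1.

**Lemma 1 (Mean Eigenvalue Distribution for Complete Data).** *Let $Z\in\mathbb R^{d\times n}$ have i.i.d. entries from a fixed law with mean $0$ and variance $1$, and let $G=Z^\top Z/d$. Then $\mathbb E\mu_G\Rightarrow\nu$.*

### 3.2 Inner Product of Incomplete I.I.D. Data

The main theorem is proven in Appendix A.2.

**Theorem 2 (Eigenvalue Distribution for Incomplete Data).** *In the model of Section 2.1, almost surely $\mu_{S^o}\Rightarrow\mu^o$, where $\mu^o$ is the law of $\sigma^2(\xi-r)/(1-r)$ with $\xi\sim\nu$. Explicitly, put*

$$
\lambda^o_\pm=\frac{\sigma^2(1\pm c^{-1/2})^2-r\sigma^2}{1-r}.
$$

*Then $\mu^o$ consists of a mass $(1-c)_+$ at $-r\sigma^2/(1-r)$ and the density*

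$$
f^o(x)=\frac{c(1-r)^2}{2\pi\sigma^2}\,
\frac{\sqrt{(\lambda^o_+-x)(x-\lambda^o_-)}}{(1-r)x+r\sigma^2}\,
\mathbf 1_{[\lambda^o_-,\lambda^o_+]}(x).
$$

This is Theorem 2 of [1] with two necessary corrections, both of which agree with [5]:

• **Scale:** The shift is printed in [1] as $r$. It must be $r\sigma^2$, since multiplying $X$ by a constant multiplies $S^o$ by its square. The formulas coincide when $\sigma^2=1$.

• **Atom:** For $c<1$ the density has total mass $c$. The remaining mass is the atom, which the statement in [1] omits.

### 3.3 Optimality Analysis

The correction of [1, Algorithm 1], with the scale restored, keeps the eigenvectors of $S^o$ and uses the eigenvalues

$$
\hat\lambda_i=\begin{cases}(1-r)\lambda_i(S^o)+r\sigma^2,& i\le \min(d,n),\\ 0,&\text{otherwise.}\end{cases}
$$

Call the resulting matrix $\hat S$. Appendix A.3 recovers Theorem 3 of [1].

**Theorem 3 (Recovery of the True Spectrum).** *Almost surely, $F_{\hat S}(x)-F_{S^*}(x)\to0$ for every $x\in\mathbb R$.*

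## 4 Extension to Estimation Error

Theorem 4 of [1] bounds the ratio of the Frobenius errors of $\hat S$ and $S^o$ by $\eta_S+\varepsilon$, with probability tending to one, where

$$
\eta_S^2=1-\frac{r^2c^{-1}}{(2+c^{-1})(1-r)^2+2r(1-r)+c^{-1}} .
$$

Our comparison gives the exact limit of this ratio, as proven in Appendix A.4.

**Theorem 4 (Exact Error Ratio).** *If $r\in(0,1)$ and $\mathbb Ex_{11}^4<\infty$, then, in probability,*

$$
\frac{\|\hat S-S^*\|_F}{\|S^o-S^*\|_F}\to(1-r)\sqrt{\frac2{2-r}}\;<\;\eta_S .
$$

**Remark.** *No fourth moment is stated in [1], but its bound can fail under a finite variance alone (Appendix A.4). Theorems 2 and 3 need no extra moment.*

## 5 Conclusion

After an affine map, the pairwise estimator differs from the Gram matrix of the zero-filled data by $o(n)$ in trace norm, in probability. This estimate, a real fixed-point equation and eigenvalue interlacing give the almost sure eigenvalue law under a finite variance.

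## A Proof

By scaling, we take $\sigma^2=1$ throughout. For i.i.d. variables $z_i$ distributed as the entries of $Z$, the law of large numbers gives

$$
\epsilon_m:=\mathbb E\Big|\frac1m\sum_{i=1}^m(z_i^2-1)\Big|\to0\qquad(m\to\infty).
$$

### A.1 Proof of Lemma 1

PROOF. Fix $t>0$, and put $y=1/c$ and $\phi(q)=q/(1+q)$. Write $G=\sum_{k=1}^d u_ku_k^\top$, where $\sqrt d\,u_k^\top$ is row $k$ of $Z$. Define

$$
R=(G+tI)^{-1},\quad R_k=(G-u_ku_k^\top+tI)^{-1},\quad q_k=u_k^\top R_ku_k,\quad g=\tfrac1d\operatorname{tr}R .
$$

**Step 1: A scalar equation.** The Sherman–Morrison identity $R=R_k-R_ku_ku_k^\top R_k/(1+q_k)$ gives $u_k^\top Ru_k=\phi(q_k)$. Taking the trace of $(G+tI)R=I$, we obtain

$$
tg+\frac1d\sum_{k=1}^d\phi(q_k)=\frac nd. \tag{A.1}
$$

The matrix $A=tR_k$ is independent of row $k$ and satisfies $0\preceq A\preceq I$. We have

$$
td\,(q_k-g)=\sum_iA_{ii}(z_{ki}^2-1)+\sum_{i\ne j}A_{ij}z_{ki}z_{kj}+t\operatorname{tr}(R_k-R).
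$$

Condition on $A$ and bound the three terms.

- The mean absolute value of the first is convex in the weights $A_{ii}\in[0,1]$, so it is largest for weights in $\{0,1\}$. Adding independent centered terms cannot decrease it, by Jensen's inequality. It is therefore at most $n\epsilon_n$.
- The second has second moment $2\sum_{i\ne j}A_{ij}^2\le2n$.
- The third equals $t\,u_k^\top R_k^2u_k/(1+q_k)$, which lies in $[0,1]$ because $tR_k^2\preceq R_k$.

Hence $\mathbb E|q_k-g|\le(n\epsilon_n+\sqrt{2n}+1)/(td)\to0$, uniformly in $k$.

On $[0,\infty)$ the function $\phi$ is $1$-Lipschitz, so (A.1) gives $\mathbb E|tg+\phi(g)-y|\to0$. The map $x\mapsto tx+\phi(x)$ starts at $0$ and has slope at least $t$. Thus $g$ converges in $L^1$ to the positive solution of $tx+\phi(x)=y$. Solving this quadratic,

$$
\int\frac{\mathbb E\mu_G(dx)}{x+t}=\frac dn\,\mathbb Eg\;\to\;\frac{D(t)-(t+1-y)}{2yt},
\qquad D(t):=\sqrt{(t+1+y)^2-4y}. \tag{A.2}
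$$

**Step 2: The limit is $\nu$.** For $t\ge0$, put $w=t+1+y$ and $h=2\sqrt y$, so that $D(t)^2=w^2-h^2$. Substituting $x=1+y+h\cos\vartheta$ gives

$$
K(t):=\frac1\pi\int_{a_-}^{a_+}\frac{\sqrt{(a_+-x)(x-a_-)}}{x+t}\,dx
=\frac1\pi\int_0^\pi\Big(w-h\cos\vartheta-\frac{w^2-h^2}{w+h\cos\vartheta}\Big)d\vartheta=w-D(t).
$$

By partial fractions and $D(0)=|1-y|$, for $t>0$,

$$
\int\frac{\nu(dx)}{x+t}=\frac{2(y-1)_++K(0)-K(t)}{2yt}=\frac{D(t)-(t+1-y)}{2yt}.
$$

This is the limit in (A.2). The measures $\mathbb E\mu_G$ live on $[0,\infty)$ and have mean $1$, so they are tight. Every subsequential limit has the same Stieltjes transform as $\nu$ on the negative axis, hence off $[0,\infty)$ by analyticity. It therefore equals $\nu$. □

### A.2 Proof of Theorem 2

PROOF. Define

$$
z_{ki}=\frac{b_{ki}x_{ki}}{\sqrt p},\qquad G=\frac{Z^\top Z}d,\qquad T=pS^o+rI,\qquad \Delta=T-G .
$$

The $z_{ki}$ are i.i.d. with mean $0$ and variance $1$. It suffices to show that $\mu_T\Rightarrow\nu$ almost surely, since the formulas for $\mu^o$ then follow by an affine change of variable.

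**Step 1: Comparison in trace norm.** The count $N_{ij}$ is binomial, with mean $p^2d$ for $i\neq j$ and $pd$ for $i=j$. Put $w_{ij}=\mathbb EN_{ij}/(N_{ij}\vee1)$. Definition (1) gives the exact identities

$$
\Delta_{ij}=(w_{ij}-1)G_{ij}\quad(i\ne j),\qquad
\Delta_{ii}=p(w_{ii}-1)G_{ii}+r(1-G_{ii}). \tag{A.3}
$$

By bounded differences, $\mathbb P(|N_{ij}-\mathbb EN_{ij}|\ge d^{2/3})\le2e^{-2d^{1/3}}$. A union bound over the $n^2$ pairs shows that

$$
\theta:=\max_{i,j}|w_{ij}-1|\to0\quad\text{in probability.} \tag{A.4}
$$

Split $\Delta$ into its diagonal and off-diagonal parts. By (A.3),

$$
\frac{\|\Delta\|_*}n\le\frac1n\sum_i|\Delta_{ii}|+\frac{\|\Delta^{\rm off}\|_F}{\sqrt n}
\le\theta\Big(\frac{\operatorname{tr}G}n+\frac{\|G^{\rm off}\|_F}{\sqrt n}\Big)+\frac1n\sum_i|G_{ii}-1|. \tag{A.5}
$$

Since $\mathbb EG_{ii}=1$ and $\mathbb EG_{ij}^2=1/d$ for $i\ne j$, the bracket has mean at most $1+\sqrt{n/d}$. The last term has mean $\epsilon_d\to0$. Hence $\|\Delta\|_*/n\to0$ in probability.

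**Step 2: Convergence in mean.** We use the classical inequality [9]

$$
\sum_i|\lambda_i(T)-\lambda_i(G)|\le\|\Delta\|_* .
$$

To prove it, split $\Delta=\Delta_+-\Delta_-$ into its positive and negative parts. The matrix $C=G+\Delta_+=T+\Delta_-$ dominates both $G$ and $T$. By monotonicity, the sum is at most $\operatorname{tr}(C-G)+\operatorname{tr}(C-T)=\|\Delta\|_*$.

So for every bounded Lipschitz $f$, the difference $\int f\,d\mu_T-\int f\,d\mu_G$ tends to $0$ in probability. Being bounded, it also tends to $0$ in mean. Lemma 1 now gives $\mathbb E\mu_T\Rightarrow\nu$.

**Step 3: Almost sure convergence.** The matrix $T$ is a function of $n$ independent samples, each consisting of a column of $X$ and its mask. Changing sample $i$ changes only row and column $i$ of $T$, denominators included. By interlacing, it changes $F_T(x)$ by at most $1/n$. Bounded differences gives

$$
\mathbb P\big(|F_T(x)-\mathbb EF_T(x)|\ge\varepsilon\big)\le2e^{-2n\varepsilon^2}.
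$$

By the Borel–Cantelli lemma and Step 2, almost surely $F_T(x)\to\nu((-\infty,x])$ for every rational $x\ne0$. Hence $\mu_T\Rightarrow\nu$ almost surely. □

### A.3 Proof of Theorem 3

PROOF. Let $F$ be the distribution function of $\nu$, and let $\kappa=(1-d/n)_+$, so that $\kappa\to F(0)$. The matrix $\hat S$ is obtained from $T$ by replacing its $n\kappa$ smallest eigenvalues with zero. Therefore

$$
F_{\hat S}(x)=(F_T(x)-\kappa)_+\quad(x<0),\qquad F_{\hat S}(x)=\max(F_T(x),\kappa)\quad(x\ge0).
$$

On the event $\mu_T\Rightarrow\nu$, we have $F_T(x)\to F(x)$ for $x\ne0$ and $\limsup F_T(0)\le F(0)$. So $F_{\hat S}(x)\to F(x)$ for every $x$. For complete data ($r=0$) the construction returns $\hat S=S^*$, so the same conclusion holds for $F_{S^*}$. □

### A.4 Proof of Theorem 4

PROOF. The fourth moment gives $\mathbb E\sum_i(G_{ii}-1)^2=O(1)$ and $\mathbb E\|G\|_F^2=O(n)$. By (A.3) and (A.4), $\|\Delta\|_F=o_P(\sqrt n)$.

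The Hoffman–Wielandt inequality [4] states that $\sum_i(\lambda_i(T)-\lambda_i(G))^2\le\|\Delta\|_F^2$. Since $\lambda_i(G)=0$ for $i>d$, it gives $\|\hat S-T\|_F\le\|\Delta\|_F$.

Put $M(\alpha)=\alpha(G-I)-(S^*-I)$. Up to errors of Frobenius norm $o_P(\sqrt n)$, we have

$$
\hat S-S^*=M(1),\qquad S^o-S^*=M(1/p).
$$

The diagonal of $M=M(\alpha)$ contributes $O_P(1)$ to $\|M\|_F^2$. For $i\ne j$, the entry $M_{ij}$ is the average of the $d$ i.i.d. centered variables $(\alpha b_{ki}b_{kj}/p-1)x_{ki}x_{kj}$. These have variance $v(\alpha)=\alpha^2-2\alpha p+1$ and a finite fourth moment.

Thus $dM_{ij}^2$ has mean $v(\alpha)$ and bounded variance, and disjoint index pairs give independent terms. By Chebyshev's inequality, $d\|M\|_F^2/n^2\to v(\alpha)$ in probability. The squared error ratio therefore tends to

$$
\frac{v(1)}{v(1/p)}=\frac{2p^2}{1+p}<1-r<1-r^2\le\eta_S^2 .
$$

The last inequality holds because the denominator in $\eta_S^2$ is at least $c^{-1}$. □

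**Failure under a finite variance.** Take symmetric entries with $\mathbb P(|x_{11}|>u)\asymp u^{-5/2}$. Then $z_{11}^4$ has tail index $5/8$, so $d^{-2}\sum_{k,i}z_{ki}^4=O_P(n^{6/5})$. The remaining terms of $\|G\|_F^2$ have total mean $O(n)$. Hence, for some constant $L$ and all large $n$, the following event has probability at least $1/2$: both $\|S^o\|_F$ and $\|\hat S\|_F$ are at most $Ln^{3/5}$, and at least $rnd/2$ entries are missing.

Condition on the mask and the observed entries, which determine this event, and fix any $H>1$. On the event, with conditional probability bounded away from zero, some missing entry satisfies $x_{ki}^2/d\ge HLn^{3/5}$. Then $\|S^*\|_F\ge HLn^{3/5}$, and the error ratio is at least $(H-1)/(H+1)$. Since $H$ is arbitrary, no constant below $1$ bounds the ratio with probability tending to one.
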